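# The Lag of Uniform Gradient Resampling in Strongly Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Evolving Gradient Resampling (EGR) method of Byrd, Nocedal, Oztoprak and Solntsev evaluates, at each iterate, the gradients of some new samples and of some uniformly drawn old ones. We determine how closely a method of this form can follow the minimizer of its growing sample, whatever its update formula and steplength. Suppose that the sample functions are smooth and $\mu$-strongly convex with condition number $\kappa\ge2$, the gradient variance is at most $v^2$, the starting point is within $v/\mu$ of the solution, and each iteration recomputes at most $\rho$ gradients per new sample. For fixed $\kappa$ and $\rho$, large $t$ and unrestricted dimension, the best worst-case mean squared distance over the iterations with between $t/2$ and $t$ samples has the exact order

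$$\frac{v^2}{\mu^2\rho}\sqrt{\frac{\kappa}{t^3\log t}} .$$

Without the factor $\sqrt\kappa$, the lower bound also applies to the amount by which the iterates fall short of the empirical minimizer as estimates of the true solution. With a further loss of $\log t$, the bound on the distance holds in dimension five for methods that resample uniformly but evaluate gradients wherever they wish.

## 1 Introduction

The stochastic gradient method [13] uses each datapoint once, whereas aggregated gradient methods such as SAG [9] and SAGA [5] return repeatedly to a fixed training set. The EGR method of Byrd, Nocedal, Oztoprak and Solntsev [3] lies between the two. It enlarges the training set at every iteration and recomputes the gradients of a uniformly drawn part of it. The problem it addresses is

$$\min_{x\in\mathbb R^d}F(x)=\mathbf E[f(x;\xi)]. \tag{1.1}$$

The main theorem of [3] states that, under geometric sample growth, the iterates $x_k$ converge R-linearly in expectation to the solution $x_*$.

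After $t$ samples, that guarantee is at best of order $t^{-1/2}$, which is the order of the unavoidable sampling error. The room for improvement lies in the gap between $x_k$ and the minimizer $\hat x_k$ of the samples seen so far. Recomputing old gradients is meant to close this gap, and we ask how small a better aggregation formula, steplength or growth schedule could make it.

With at most $\rho$ recomputed gradients per new sample, the answer is governed by

$$\Lambda_t=\frac1\rho\sqrt{\frac{\kappa t}{\log t}} . \tag{1.2}$$

For smooth, strongly convex samples with bounded gradient variance, $\kappa\ge2$ and large $t$, the best dimension-free bound on $\mathbf E\|x_k-\hat x_k\|^2$ has order $(v^2/\mu^2)\Lambda_t/t^2$. This is the worst-case error of an exact solver that ignores the latest $\Lambda_t$ samples, so we call $\Lambda_t$ the *lag*.

An informal count explains (1.2). The latest $\Lambda$ samples move the minimizer in a new direction, and only $\rho\Lambda$ recomputations remain to reveal how the gradient varies along it. A function last evaluated $a$ samples ago gives a measurement with signal-to-noise ratio about $\Lambda/(\kappa a)$. Under a uniform draw, the mean of $1/a$ is about $\rho(\log t)/t$. The total, $\rho^2\Lambda^2(\log t)/(\kappa t)$, reaches one at $\Lambda=\Lambda_t$.

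Section 2 defines the class of methods and discusses earlier work. Section 3 proves the lower bound and its consequence for $\|x_k-x_*\|$. Section 4 treats arbitrary evaluation points, and section 5 gives a method that attains the bound of section 3. Section 6 records the limits of the results.

**Notation and Definitions.** Norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$, and the threshold in "large $t$", depend only on $\kappa$ and $\rho$. The variance of a vector is the trace of its covariance.

## 2 Uniform Resampling Methods

Let $f^1,f^2,\dots$ be independent copies of $f(\cdot\,;\xi)$. Iteration $k$ begins with the samples indexed by $T_k=\{1,\dots,t_k\}$, and we put

$$F_k=\frac1{t_k}\sum_{i\in T_k}f^i,\qquad \hat x_k=\arg\min F_k .$$

We keep the sampling mechanism of [3] and leave the update free.

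**Algorithm 1** Uniform Resampling with an Arbitrary Update

> **Input:** integer sequences $\{u_k\}$, $\{s_k\}$. Set $t_0=0$.
>
> **loop** $k=0,1,2,\dots$
>
> 1. Choose $x_k$ as any measurable function of an independent random seed and of all indices and gradients seen earlier.
> 2. Set $U_k=\{t_k+1,\dots,t_k+u_k\}$. Independently draw a uniform subset $S_k\subseteq T_k$ of size $s_k$.
> 3. Evaluate $\nabla f^i(x_k)$ for $i\in S_k\cup U_k$, and set $t_{k+1}=t_k+u_k$.
>
> **end loop**

Both versions of EGR have this form, with any steplengths. So do the stochastic gradient method, dynamic sampling, and their momentum and quasi-Newton variants that use only these gradients. Storage and arithmetic are unlimited.

**Assumptions**

**A.1.** Each $f^i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\mu\ge2$.

**A.2.** $\mathbf E\|\nabla f^i(x)-\nabla F(x)\|^2\le v^2$ for all $x$.

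**A.3.** $\|x_*\|\le v/\mu$.

**A.4.** The schedule is deterministic, with $u_k\ge1$ and $0\le s_k\le\min\{t_k,\rho u_k\}$ for a positive integer $\rho$.

Conditions A.1 and A.2 imply the assumptions on the objective in [3], whose three EGR schedules satisfy A.4 with $\rho=1$. In all proofs we replace $f(x)$ by $(\mu/v^2)f(vx/\mu)$, so that $\mu=v=1$ and $L=\kappa$.

Several earlier methods use the empirical minimizer as a benchmark. SAGA on a growing sample is analyzed in [4, 8], with statistical accuracy as the target. Under additional regularity, averaging [12] and streaming SVRG [6] match the leading term of the empirical minimizer's error, and ROOT-SGD [10] does so with a remainder of order $t^{-3/2}$. The last two evaluate a sample at two points in succession and are not instances of Algorithm 1.

The closest lower bound is due to Mavrothalassitis et al. [11]. They minimize every prefix of an arbitrary sequence of $n$ strongly convex functions to accuracy $\epsilon$ with $\tilde O(n\epsilon^{-1/3}+\epsilon^{-1/2})$ gradients, and they exclude $O(n\epsilon^{-a})$, $a<1/4$, for linear-span methods. There the method chooses which functions to revisit. Here the draw is uniform, the data are independent, no span condition is imposed, and the bounds match. Finite sums with randomly drawn but hidden indices are studied in [1]; our indices are visible. We know of no earlier result that identifies the lag (1.2).

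## 3 Lower Bound Analysis

### 3.1 Some Definitions

Fix an iteration $k$ for which $t=t_k$ is large, and set

$$m=\kappa/2,\qquad \gamma=t^{-1/8},\qquad \Lambda=\max\{\lceil\Lambda_t\rceil,\lfloor u_{k-1}/2\rfloor\}\le t/2 .$$

An iteration $j\le k$ is *late* if $t_j>t-\Lambda$, and *early* otherwise.

We use the following independent variables:

- symmetric Gaussian matrices $W,Z_1,Z_2,\dots$, with density proportional to $\exp(-d\|\cdot\|_F^2/4)$;
- vectors $\beta_0,\beta_1,\ldots\sim N(0,I/d)$;
- Bernoulli variables $\chi_1,\chi_2,\dots$ with mean $1/m$.

The norm of each matrix tends to $2$ as $d\to\infty$, and its moments stay bounded. Write $[A]=A$ if $\|A\|\le3$, and $[A]=0$ otherwise. Let $\varphi$ be the Huber function with $\varphi(0)=0$ and $\varphi'(r)=\min\{r,\kappa^{-1/2}\}$. Define

$$H_i=\frac m2\Big(I+\frac{[W]+[Z_i]}{12}\Big),\qquad b_i=\frac{\gamma[\beta_0]+\beta_i}2,$$

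$$f^i(x)=\tfrac12\|x\|^2+\chi_i\,\varphi(\|H_i^{1/2}x\|)-b_i^Tx. \tag{3.1}$$

For each value of $(W,\beta_0)$ these functions are independent and identically distributed. The spectrum of $H_i$ lies in $[m/4,3m/4]$, which gives A.1. The gradient of the middle term has squared norm at most $3/8$, and $b_i$ has variance $1/4$, which gives A.2. Also $\|x_*\|\le\|\nabla F(0)\|\le3\gamma/2$, which gives A.3. Every $f^i$ is quadratic on the ball $\|x\|\le1/\kappa$. In the proofs of this section, probabilities and expectations include the choice of $(W,\beta_0)$.

Let

$$n=\sum_{i\le t}\chi_i,\qquad M_j=t_jI+\sum_{i\in T_j}\chi_iH_i,\qquad B_j=\sum_{i\in T_j}b_i,\qquad \delta_j=\|x_j-\hat x_j\| .$$

Let $\Pi_p$ be the orthogonal projector onto the span of $x_0,\dots,x_p$. With $p_0$ the last early iteration, the direction contributed by the latest samples is

$$w=(I-\Pi_{p_0})\,\Lambda^{-1/2}\sum_{t-\Lambda<i\le t}\beta_i . \tag{3.2}$$

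### 3.2 Lower Bounds for Algorithm 1

The first lemma measures what remains unknown after adaptive matrix-vector products. Conditioning a random matrix on such products is a technique used in [14, 2].

**Lemma 1.** *Suppose that a deterministic procedure adaptively requests a fixed number of products $(W+Z_i)z$, with $1\le i\le n$, and then names vectors $x$ and $w$. Assume that $x$, $w$ and the requested vectors span at most $d/2$ dimensions. Let $P_i$ project onto the span of the vectors requested for index $i$, and let $J=\sum_iP_i$. Given the answers, $\sum_i(W+Z_i)x$ is Gaussian with variance at least*

$$\frac12\,\frac{\big(w^T(nI-J)x\big)^2}{w^T(I+J)w}, \tag{3.3}$$

*where $0/0=0$.*

*Proof.* The tuple $(W,Z_1,\dots,Z_n)$ is an isotropic Gaussian, with variance $2/d$ in each direction of unit Frobenius norm. Given the earlier answers, each request is a fixed linear map. By induction, the conditional law is therefore a translate of the isotropic Gaussian of the same scale on

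$$\mathcal N=\{(W',Z_1',\dots,Z_n'):(W'+Z_i')P_i=0\text{ for all }i\}.$$

Take a unit vector $e$ orthogonal to $x$, $w$ and all requested vectors. Put

$$W'=ew^T+we^T,\qquad Z_i'=-e(P_iw)^T-(P_iw)e^T .$$

This tuple lies in $\mathcal N$ and has squared norm $2w^T(I+J)w$. Moreover, $e^T\sum_i(W'+Z_i')x=w^T(nI-J)x$. Hence $e^T\sum_i(W+Z_i)x$ has conditional variance at least $2/d$ times (3.3). Sum over at least $d/2$ orthonormal choices of $e$. □

The next lemma shows that new samples move the empirical minimizer away from everything explored before their arrival.

**Lemma 2.** *For large $t$, and for all $d$ above a threshold that does not depend on the method, the following hold together with probability at least $0.99$, for all late $j$ and all $p<j$.*

*(a) None of $W,\beta_0,Z_1,\dots,Z_t$ is truncated, $\frac t{2m}\le n\le\frac{2t}m$, $\|M_j\|\le\frac52t$, $M_j\hat x_j=B_j$, and $\|\hat x_j\|\le\gamma$.*

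*(b) $\|w\|\le2$, $|w^T\hat x_j|\le2\sqrt\Lambda/t$, and $w^T\hat x_k\ge\sqrt\Lambda/(6t)$.*

*(c) $\|(I-\Pi_p)\hat x_j\|\ge\sqrt{t_j-t_p}/(6t)$.*

*Proof.* The bounds on $n$ hold with probability tending to one as $t$ grows, and they imply the bound on $M_j$. Now fix $t$ and let $d\to\infty$. Below, $o(1)$ refers to convergence in probability, uniformly over methods.

Truncation has vanishing probability, and the $\beta_i$ become orthonormal. Thus

$$\|M_j^{-1}B_j\|\le\tfrac12(\gamma^2+1/t_j)^{1/2}+o(1)\le\gamma .$$

This point lies inside the ball where (3.1) is quadratic, so it equals $\hat x_j$. This proves (a).

The matrix $M_j$ is independent of the $\beta_i$, so $\beta_i^TM_j^{-1}\beta_{i'}=\tau_j\mathbf 1_{i=i'}+o(1)$, where

$$\tau_j=\operatorname{tr}(M_j^{-1})/d\in[2/(5t),\,2/t].$$

For $i>t_p$, the vector $\beta_i$ is independent of $x_0,\dots,x_p$, so $\mathbf E\|\Pi_p\beta_i\|^2\le(t+1)/d$. Consequently, for a nonempty set $\mathcal I\subseteq\{t_p+1,\dots,t\}$, the vector $w_{\mathcal I}=(I-\Pi_p)|\mathcal I|^{-1/2}\sum_{i\in\mathcal I}\beta_i$ satisfies

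$$\|w_{\mathcal I}\|=1+o(1),\qquad w_{\mathcal I}^T\hat x_j=\frac{\tau_j}2\,\frac{|\mathcal I\cap T_j|}{|\mathcal I|^{1/2}}+o(1).$$

The choice in (3.2) gives (b), and $\mathcal I=T_j\setminus T_p$ gives (c). □

**Theorem 3.** *Let $\kappa\ge2$, let the schedule satisfy A.4, and let $t=t_k$ be large. In every sufficiently high dimension, depending on $t$, each instance of Algorithm 1 admits a distribution satisfying A.1–A.3 and an iteration $j$ with $t/2\le t_j\le t$ such that*

$$\mathbf E\|x_j-\hat x_j\|^2\ \ge\ c\,\frac{v^2}{\mu^2}\,\frac{\Lambda_t+u_{k-1}}{t^2}. \tag{3.4}$$

*Proof.* Suppose that

$$\mathbf E\,\delta_j^2\le c_1\Lambda/t^2\quad\text{for all late }j, \tag{3.5}$$

where $c_1\le1$. We derive a contradiction when $c_1$ is a small absolute constant. Some value of $(W,\beta_0)$ then gives (3.4).

Let $P_i$ project onto the span of the points at which $f^i$ is evaluated before iteration $k$, and let $J=\sum_{i\le t}\chi_iP_i$.

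*Step 1: the contribution of one evaluation.* For $i\in T_j$, define the age $a_{ij}=t_j-t_p$, where $p<j$ is the last iteration that evaluated $f^i$. For $i\in U_j$, take $p=0$, so that $a_{ij}=t_j$.

Build $P_i$ one evaluation at a time. Early evaluations add nothing to $\|P_iw\|^2$, by (3.2). On the event of Lemma 2, an evaluation in a late iteration $j$ adds at most

$$C\,\frac{\Lambda+t^2\delta_j^2}{\max\{a_{ij},\Lambda\}} . \tag{3.6}$$

Indeed, the increase never exceeds $\|w\|^2\le4$. This suffices when $a_{ij}\le\Lambda$ or $\delta_j>\sqrt{a_{ij}}/(12t)$. Otherwise $p$ is early, so $w$ is orthogonal to the span $V$ of the previous evaluation points of $f^i$. The increase then equals $(w^Tx_j)^2/\operatorname{dist}(x_j,V)^2$. Parts (b) and (c) give

$$|w^Tx_j|\le2\sqrt\Lambda/t+2\delta_j,\qquad \operatorname{dist}(x_j,V)\ge\sqrt{a_{ij}}/(12t),$$

and (3.6) follows.

*Step 2: the effect of the uniform draw.* By A.4, at most $2\rho a$ indices in $T_j$ have age at most $a$. Hence

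$$\sum_{i\in T_j}1/a_{ij}\le2\rho(1+\log t)\le3\rho\log t .$$

Put $R_j=\sum_{i\in T_j}\chi_i/\max\{a_{ij},\Lambda\}$ and $R=4\rho(\log t)/m$. The ages are independent of the $\chi_i$, so Hoeffding's inequality gives

$$\Pr(R_j>R)\le\exp\big(-2\rho\Lambda(\log t)/(3m^2)\big).$$

With probability at least $0.99$, therefore, $R_j\le R$ for every late $j$. On this event and that of Lemma 2, we have $w^TJw\le CY$, where

$$Y=\sum_{\text{late }j<k}\mathbf 1_{R_j\le R}\,(\Lambda+t^2\delta_j^2)\sum_{i\in S_j\cup U_j}\frac{\chi_i}{\max\{a_{ij},\Lambda\}} .$$

If $\Lambda\le u_{k-1}$, the sum is empty. Otherwise $\Lambda=\lceil\Lambda_t\rceil$. The late iterations before $k$ have $\sum u_j\le\Lambda$. Since $S_j$ is independent of $\delta_j$, the ages $a_{ij}$ and the $\chi_i$, (3.5) yields

$$\mathbf EY\le2\Lambda\sum_{\text{late }j<k}\frac{s_jR+u_j}{t_j}\le\frac{4\Lambda^2}t\Big(\frac{8\rho^2\log t}\kappa+1\Big)\le C .$$

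Apply Markov's inequality to $Y$ and $\delta_k^2$. With probability at least $0.96$, the conclusions of Lemma 2 hold and

$$w^TJw\le C,\qquad\delta_k\le10\sqrt{c_1\Lambda}/t, \tag{3.7}$$

where $C$ does not depend on $c_1$.

*Step 3: the residual.* On this event, for small $c_1$, we have $\|x_k\|\le2\gamma$ and $n\,w^Tx_k\ge\sqrt\Lambda/(24m)$. At most $2\rho\Lambda$ indices have $P_iw\ne0$, so

$$|w^TJx_k|\le(2\rho\Lambda)^{1/2}(w^TJw)^{1/2}\|x_k\|\le C\gamma\sqrt{\rho\Lambda}\le\frac{\sqrt\Lambda}{48m}$$

for large $t$. The quantity (3.3), with $x=x_k$, is thus at least $c\Lambda/m^2$.

Now run the method with $W+Z_i$ in place of $[W]+[Z_i]$ in the formula for $\nabla f^i$, taking the positive part of $x^TH_ix$ where needed. The two runs agree on the event above. Condition on the seed, the sets $S_j$, and all $\beta_i$ and $\chi_i$. Each gradient is then determined by a product $(W+Z_i)x_j$ if $\chi_i=1$, and is known otherwise. The residual $r=M_kx_k-B_k$ equals a known vector plus

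$$\frac m{24}\sum_{i\le t}\chi_i(W+Z_i)x_k ,$$

so Lemma 1 applies to it.

Every Gaussian vector satisfies $\mathbf E\|r\|^4\le3(\mathbf E\|r\|^2)^2$. By the Paley–Zygmund inequality, with probability at least $1/12$ the value $\|r\|^2$ is at least half the conditional variance of $r$. This event meets the event of probability $0.96$. On their intersection,

$$c\Lambda\le\|r\|^2\le\|M_k\|^2\delta_k^2\le625\,c_1\Lambda ,$$

which is impossible for small $c_1$. □

The lag also appears in the distance to $x_*$, the quantity studied in [3]. The following is a deficiency bound in the spirit of Hodges and Lehmann [7].

**Corollary 4.** *Under the hypotheses of Theorem 3, each instance of Algorithm 1 admits a distribution satisfying A.1–A.3 and an iteration $j$ with $t/2\le t_j\le t$ such that*

$$\mathbf E\|x_j-x_*\|^2\ \ge\ \mathbf E\|\hat x_j-x_*\|^2+c\,\frac{v^2}{\mu^2}\Big(\frac1{\rho\sqrt{t^3\log t}}+\frac{u_{k-1}}{t^2}\Big). \tag{3.8}$$

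*Proof.* Use (3.1) with $\kappa=2$, so that every $\chi_i=1$, and take a late $j$ that violates (3.5). Let $\mathcal D=(H_i,b_i)_{i\in T_j}$ and $\bar x=\mathbf E[x_*\mid\mathcal D]$. Since $x_j$ depends only on $\mathcal D$ and independent randomness,

$$\begin{aligned}\mathbf E\|x_j-x_*\|^2-\mathbf E\|\hat x_j-x_*\|^2&=\mathbf E\|x_j-\bar x\|^2-\mathbf E\|\hat x_j-\bar x\|^2\\&\ge\tfrac12\mathbf E\delta_j^2-2\,\mathbf E\|\hat x_j-\bar x\|^2 .\end{aligned}$$

It suffices to show that $\mathbf E\|\hat x_j-\bar x\|^2\le Ct^{-7/4}$ for large $d$.

Let $\mathcal D'=(W+Z_i,\gamma\beta_0+\beta_i)_{i\in T_j}$ be the untruncated data, and let $\bar Z,\bar\beta$ be averages over $T_j$. Put $G=\frac32I+\frac1{24}(W+\bar Z)$. Let $Q=G^{-1}$ if $G\succeq I$, and $Q=0$ otherwise. Both $Q$ and $x'=\frac12Q(\gamma\beta_0+\bar\beta)$ are functions of $\mathcal D'$.

By symmetry, $\mathbf E[[Z_i]]=0$. With probability tending to one as $d\to\infty$, we therefore have $(\frac32I+\frac1{24}W)x_*=\frac12\gamma\beta_0$ and $x'=\hat x_j$, and hence

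$$x_*-x'=Q\Big(\tfrac1{24}\bar Zx'-\tfrac12\bar\beta+\tfrac1{24}\bar Z(x_*-x')\Big). \tag{3.9}$$

All these vectors have fourth moments bounded uniformly in $d$, so exceptional events contribute $o(1)$ to mean squares. Since $x_*$ is bounded, its least mean square estimation errors from $\mathcal D$ and from $\mathcal D'$ also differ by $o(1)$. It follows that

$$\mathbf E\|\hat x_j-\bar x\|^2=\mathbf E\big\|\mathbf E[x_*-x'\mid\mathcal D']\big\|^2+o(1).$$

Gaussian regression gives

$$\mathbf E[\bar Z\mid\mathcal D']=\frac{W+\bar Z}{1+t_j},\qquad\mathbf E[\bar\beta\mid\mathcal D']=\frac{\gamma\beta_0+\bar\beta}{1+\gamma^2t_j}.$$

The conditional means of the first two terms of (3.9) thus have root mean square at most $C/t$ and $Ct^{-7/8}$. The third term has root mean square at most $C/t+o(1)$, because $\|\bar Z\|$ and $\|x_*-x'\|$ are at most $Ct^{-1/2}$ with probability tending to one. □

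**Remark 5.** Table 1 specializes (3.4) and (3.8) to the schedules of [3]. Under geometric growth, the case analyzed there, no update rule matches even the leading term of the empirical minimizer's error uniformly over dimensions and distributions.

| Schedule | $u_k$ | Order of the lower bounds, in units of $v^2/\mu^2$ |
|---|---|---|
| EGR-lin | $r$ | $t^{-3/2}(\log t)^{-1/2}$ |
| EGR-quad | $r(k+1)$ | $t^{-3/2}$ |
| EGR-exp | about $\eta t_k$ | $\eta\,t^{-1}$ |

Table 1: Lower bounds for fixed $\kappa$, $r$ and $\eta\in(0,1)$.

## 4 Methods with Free Evaluation Points

One might try to escape Theorem 3 by probing far from the current estimate and reporting a different point. We therefore consider a larger class. A *free method* follows the sampling mechanism of Algorithm 1 but knows all the sets $S_j$ in advance. In iteration $j$ it chooses a separate evaluation point for each $i\in S_j\cup U_j$, and it reports a further point $x_j$. All these points may depend on the gradients from earlier iterations.

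**Theorem 6.** *Let $\kappa\ge2$, let the schedule satisfy A.4, and let $t=t_k$ be large. For every free method in $\mathbb R^5$ there is a distribution satisfying A.1–A.3 for which*

$$\mathbf E\|x_k-\hat x_k\|^2\ \ge\ c\,\frac{v^2}{\mu^2\rho}\,(t\log t)^{-3/2}.$$

*Proof.* We apply Le Cam's two-point method [15] at a random location.

*Step 1: the functions.* Fix a smooth function $\psi$ equal to $1$ on $\|x\|\le4$ and to $0$ on $\|x\|\ge5$. A *field of scale $r$* is a function

$$\phi(x)=\nu r\sum_{z\in r\mathbb Z^5}\psi\Big(\frac{x-z}r\Big)A_z^T(x-z),\qquad A_z\in[-1,1]^5 .$$

Choose the absolute constant $\nu>0$ so that always $\|\nabla\phi\|\le r/4$ and $\|\nabla^2\phi\|\le1/4$.

For a small absolute constant $c_0$, put

$$\Lambda=\frac{c_0}\rho\sqrt{\frac t{\log^3t}},\qquad r_l=4^l\,\frac{\sqrt\Lambda}t .$$

Let $\ell\le\log t$ be the first index with $r_\ell\ge t^{-1/2}$. Take a field $\phi_0$ of scale $r_0$ whose coefficients are $\pm e_1$ with independent fair signs. For $1\le l\le\ell$, take independent fields $\phi_{il}$ of scale $r_l$, all coordinates of whose coefficients are independent with density $\cos^2(\pi a/2)$ on $[-1,1]$. With independent $b_i\sim N(0,I/100)$, define

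$$f^i(x)=\tfrac34\|x\|^2-\tfrac32b_i^Tx+\phi_0(x)+\frac1\ell\sum_{l=1}^\ell\phi_{il}(x).$$

For each $\phi_0$ this distribution satisfies A.1–A.3, with Hessians between $I$ and $2I$. We average over $\phi_0$.

Let $y=t^{-1}\sum_{i\le t}b_i$, and let $\tilde x$ solve $\frac32(x-y)+\nabla\phi_0(x)=0$. The fields $\phi_{il}$ are centered and independent of $\tilde x$, so

$$\mathbf E\|\hat x_k-\tilde x\|^2\le\mathbf E\|\nabla F_k(\tilde x)\|^2\le\frac{r_\ell^2}{16t}\le t^{-2}. \tag{4.1}$$

Let $\sigma$ be the sign in $\phi_0$ at the lattice point nearest $y$. Let $A_{il}$ be the coefficient of $\phi_{il}$ at its lattice point nearest $y$. Condition on all random variables except $\sigma$ and the $A_{il}$.

The two possible points $\tilde x^\pm$ lie within $r_0/6$ of $y$. There, changing $\sigma$ changes $\nabla\phi_0$ by a vector of norm $2\nu r_0$. Hence

$$\|\tilde x^+-\tilde x^-\|\ge\nu r_0. \tag{4.2}$$

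*Step 2: the information in one evaluation.* Define the *level* of a point $z$ as the least $l\in\{0,\dots,\ell\}$ with $\|z-y\|\le7r_l$, or $\ell+1$ if there is none. An evaluation at level $0$ is a *hit*. A gradient at level $l\ge1$ involves only those $A_{il'}$ with $l'\ge l$. At a hit, the gradient is a known vector plus

$$\sigma g+\frac\nu\ell\sum_{l=1}^\ell r_lA_{il},$$

where $g$ is known and $\|g\|\le r_0/4$.

We enlarge the record of observations, without changing the method. Consider an evaluation of $f^i$ at $z$. Let $l_0$ be the least level of its earlier evaluations, with $l_0=\ell+1$ if there are none. We bound the squared Hellinger distance, normalized as one minus the affinity, between the conditional laws of the new entry under the two signs.

- If $z$ is not a hit and $l_0\ge1$, record the $A_{il}$ with $l$ at least the level of $z$. The distance is zero.
- If $z$ is a hit and $l_0\ge2$, record the gradient and all $A_{il}$ except $A_{i,l_0-1}$. That coefficient is independent of the previous record. The square root of its density has a square-integrable gradient, so the distance is at most $C\ell^2r_0^2/r_{l_0-1}^2$.
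- In the other cases, use the bound $1$.

In every case the distance is at most the following *cost*, where $z'$ ranges over the earlier evaluation points of $f^i$:

$$\sum_{z'}\mathbf 1_{z'\text{ hit}}+C\ell^2r_0^2\,\mathbf 1_{z\text{ hit}}\Big(t+\sum_{z'}\|z'-y\|^{-2}\Big). \tag{4.3}$$

*Step 3: the expected total cost.* Here we condition only on the sets $S_j$. Put $a_j=t-t_j$ for $j<k$. A point $z$ chosen in iteration $j$ is independent of the last $a_j$ Gaussian summands of $y$. In dimension five this implies

$$\Pr(z\text{ hit})\le C\min\{1,\Lambda/a_j\}^{5/2},\qquad\mathbf E\|z-y\|^{-4}\le Ct^4/a_j^2 .$$

By the Cauchy–Schwarz inequality, two evaluations of the same function in iterations $p<j$ contribute at most

$$C\ell^2\,\frac\Lambda{a_p}\,\min\{1,\Lambda/a_j\}^{5/4}$$

to the expectation of (4.3). Averaging over the sets, the expected number of such pairs is at most $2\rho u_ps_j/t_j$.

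Every nonincreasing $h\ge0$ satisfies $\sum_{j<k}u_jh(a_j)\le\sum_{a=1}^th(a)$. Consequently,

$$\sum_{p<k}\frac{u_p}{a_p}\le1+\log t,\qquad\sum_{1\le j<k}\frac{s_j}{t_j}\min\{1,\Lambda/a_j\}^{5/4}\le\frac{C\rho\Lambda}t .$$

In the second sum, the terms with $t_j<t/2$ are handled by $s_j/t_j\le\rho\log_2(t_{j+1}/t_j)$. They total at most $\rho(2\Lambda/t)^{5/4}\log_2t$.

The expected number of hits is at most $C\rho\Lambda$, and the remaining term of (4.3) is $C\ell^2\Lambda/t$ per hit. The expected total cost is therefore at most $C\rho^2\Lambda^2(\log t)^3/t=Cc_0^2$.

*Step 4: conclusion.* Stop the record just before its accumulated cost would exceed $1/50$. For small $c_0$, stopping has probability at most $1/15$. Each cost is determined before its observation is made. Backward induction, using $(1-a)(1-b)\ge1-a-b$, shows that the two laws of the stopped record have affinity at least $49/50$. Their total variation distance is then at most $1/5$.

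Thus every test for $\sigma$ based on the full record errs with probability at least $2/5-1/15=1/3$. By (4.2), $\mathbf E\|x_k-\tilde x\|^2\ge\nu^2r_0^2/12$. Combining this with (4.1) proves the theorem for some value of $\phi_0$. □

## 5 A Method That Attains the Bound

### 5.1 The Gradient Estimate

Take $u_k=1$ and $s_k=\min\{k,\rho\}$, so that $t_k=k$. For $\rho=1$ this is an EGR-lin schedule. Store the first gradient $g^i=\nabla f^i(x_{i-1})$ of each sample, and define

$$\Delta_k=\sum_{i\le k}\big(\nabla f^i(x_k)-g^i\big),\qquad z_k=\frac k\rho\sum_{i\in S_k}\big(\nabla f^i(x_k)-g^i\big).$$

Then $k\nabla F_k(x_k)=\sum_{i\le k}g^i+\Delta_k$, and $z_k$ is an unbiased estimate of $\Delta_k$ in the manner of SAGA [5]. To reach the bound (3.4), we improve it with the functions that happen to be drawn twice in a short time.

The iterate moves once every three iterations. For $k$ divisible by three, $S_k$ supplies $z_k$, the set $S_{k+1}$ is held in reserve, and $S_{k+2}$ is compared with earlier reserves. For multiples of three $p<k$, let

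$$D_{kp}=\bigcup_{p<j<k,\ 3\mid j}S_{j+2},\qquad N_{kp}=T_{p+1}\setminus D_{kp}.$$

Call $p$ *intact* at iteration $k$ if $S_{p+1}\subseteq N_{kp}$, and put

$$h^i_{kp}=\nabla f^i(x_k)-\nabla f^i(x_p),\qquad q_{kp}=\frac{(k+2)|N_{kp}|}{\rho^2}\sum_{i\in S_{p+1}\cap S_{k+2}}h^i_{kp}.$$

All sums over $p$ below range over the multiples of three with $k^{0.6}\le k-p\le k^{0.7}$. We weight them inversely to their age:

$$\pi_{kp}=\frac1{(k-p)\ell_k},\qquad\ell_k=\sum_p\frac1{k-p}\sim\frac{\log k}{30},\qquad\omega_k=\sum_{p\text{ not intact}}\pi_{kp}.$$

The search direction is

$$y_k=\frac1k\Big(\sum_{i\le k}g^i+\sum_{p\text{ intact}}\pi_{kp}(z_p+q_{kp})+\omega_kz_k\Big). \tag{5.1}$$

Choose $k_0=k_0(\kappa,\rho)$ so that, for $k\ge k_0$, we have $\Lambda_k\ge\kappa$ and the range of $p$ is nonempty and lies above $\max\{\kappa,\rho,k/2\}$.

**Algorithm 2** Resampling with Inverse-Age Weights

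> **Input:** $\mu$, $\kappa$, $\rho$. Set $x_0=0$.
>
> **loop** $k=0,3,6,\dots$
>
> 1. Perform iterations $k,k+1,k+2$ of Algorithm 1 at the point $x_k=x_{k+1}=x_{k+2}$.
> 2. If $k<k_0$, set $x_{k+3}=x_k$. Otherwise set $x_{k+3}=x_k-y_k/(\mu\Lambda_k)$, with $y_k$ from (5.1).
>
> **end loop**

### 5.2 Convergence of Algorithm 2

We begin with the motion of the empirical minimizer.

**Lemma 7.** *Under A.1 and A.2, with $\mu=v=1$, we have $\mathbf E\|\hat x_k-x_*\|^2\le1/k$. For all integers $\kappa\le p\le k$,*

$$\mathbf E\|\nabla F_p(\hat x_k)\|^2\le\frac{4(k-p)}{p^2},\qquad\mathbf E\sum_{i\le p}\|\nabla f^i(\hat x_k)-\nabla f^i(\hat x_p)\|^2\le\frac{4\kappa(k-p)}p .$$

*Proof.* The first claim follows from $\|\hat x_k-x_*\|\le\|\nabla F_k(x_*)\|$. Cocoercivity and strong convexity give, for every $x$,

$$\sum_{i\le p}\|\nabla f^i(x)-\nabla f^i(\hat x_p)\|^2\le\kappa p\,\nabla F_p(x)^T(x-\hat x_p)\le\kappa p\,\|\nabla F_p(x)\|^2. \tag{5.2}$$

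The vectors $V_i=\nabla f^i(\hat x_k)$, $i\le k$, are exchangeable and sum to zero. Hence $\mathbf E[V_i^TV_{i'}]\le0$ for $i\ne i'$. Applying (5.2) with $p=k$ and $x=x_*$ gives $\mathbf E\|V_i\|^2\le2+2\kappa/k\le4$. Since $p\nabla F_p(\hat x_k)=-\sum_{p<i\le k}V_i$, the second claim follows. The third follows from (5.2) at $x=\hat x_k$. □

Put $\epsilon_j=\Lambda_j/j^2$ and

$$\Gamma_k=\max\Big\{1,\ \max_{3\le j\le k}\mathbf E\|x_j-\hat x_j\|^2/\epsilon_j\Big\}.$$

For fixed $k$, the coefficients in (5.1) are bounded, and $\|\nabla f^i(x)\|\le\|\nabla f^i(x_*)\|+\kappa\|x-x_*\|$. By induction and A.3, $\Gamma_k$ has a finite bound depending only on $k,\kappa,\rho$. Lemma 7 and A.3 also give

$$\mathbf E\|x_j-x_*\|^2=O\big(\Gamma_k/(j+1)\big),\qquad 0\le j\le k. \tag{5.3}$$

For $k$ divisible by three, let $\mathbf E_k$ denote expectation conditional on all sample functions, including future ones, and on $S_p$, $S_{p+2}$ and $S_{p+1}\cap D_{kp}$ for all multiples of three $p<k$. This information determines $x_0,\dots,x_k$, because a reserve is used only through such intersections. Given it, the intact reserves $S_{p+1}$ are independent uniform $\rho$-subsets of the sets $N_{kp}$. The sets $S_k$ and $S_{k+2}$ remain uniform, and independent of each other and of the reserves.

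**Lemma 8.** *Under A.1–A.3, with $\mu=v=1$, for large $k$ divisible by three,*

$$\mathbf E\|\mathbf E_ky_k-\nabla F_k(x_k)\|^2=O(\Gamma_kk^{-1.6}\log k), \tag{5.4}$$

$$\mathbf E\|y_k-\mathbf E_ky_k\|^2\le\frac{C\kappa}{\rho^2k\log k}+O(\Gamma_kk^{-1.1}). \tag{5.5}$$

*Proof.* If $S$ is a uniform $\rho$-subset of $N$, then $\frac{|N|}\rho\sum_{i\in S}a_i$ has mean $\sum_{i\in N}a_i$ and variance at most

$$\frac{|N|}\rho\sum_{i\in N}\|a_i\|^2. \tag{5.6}$$

For intact $p$, we obtain $\mathbf E_kq_{kp}=\sum_{i\in N_{kp}}h^i_{kp}=\Delta_k-\Delta_p-r_{kp}$, where

$$r_{kp}=\sum_{i\in T_{p+1}\cap D_{kp}}h^i_{kp}+\sum_{p+1<i\le k}\big(\nabla f^i(x_k)-g^i\big).$$

Therefore

$$k\big(\mathbf E_ky_k-\nabla F_k(x_k)\big)=\sum_{p\text{ intact}}\pi_{kp}(z_p-\Delta_p)-\sum_{p\text{ intact}}\pi_{kp}r_{kp}. \tag{5.7}$$

Lipschitz continuity gives

$$\|r_{kp}\|\le\kappa\rho(k-p)\|x_k-x_p\|+\kappa\sum_{p+1<i\le k}\|x_k-x_{i-1}\|.$$

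By (5.3), the second sum in (5.7) has mean square $O(\Gamma_kk^{0.4})$.

For the first sum, condition instead on the samples and on all $S_j$ with $j$ not divisible by three. This fixes the intact indices, and the $z_p-\Delta_p$ are martingale differences. By (5.6) and (5.3), each has mean square $O(\Gamma_kk\log k)$. Since $\sum_p\pi_{kp}^2=O(k^{-0.6})$, we obtain (5.4).

For (5.5), write

$$k(y_k-\mathbf E_ky_k)=\sum_{p\text{ intact}}\pi_{kp}(q_{kp}-\mathbf E_kq_{kp})+\omega_k(z_k-\Delta_k). \tag{5.8}$$

Let $Q_{kp}=\sum_{i\le p+1}\|h^i_{kp}\|^2$. Comparing $x_k,x_p$ with $\hat x_k,\hat x_p$ and using Lemma 7, with (5.3) for the term $i=p+1$, gives

$$\mathbf EQ_{kp}\le12\kappa(k-p)/p+O(\Gamma_kk^{-1/2}).$$

Given also $S_{k+2}$, the $q_{kp}$ are independent. Apply (5.6) to each reserve, and then to $S_{k+2}$ together with Jensen's inequality. By the law of total variance, the sum in (5.8) has mean square at most

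$$\sum_p\Big(\frac{(k+2)^2}{\rho^2}\pi_{kp}^2+\frac{k+2}\rho\pi_{kp}\Big)\mathbf EQ_{kp}\le\frac{3k^2}{\rho^2}\sum_p\pi_{kp}^2\,\mathbf EQ_{kp}\le\frac{C\kappa k}{\rho^2\ell_k}+O(\Gamma_kk^{0.9}).$$

Here we used $\pi_{kp}\ge\rho/k$ for large $k$, and $\sum_p\pi_{kp}^2(k-p)=1/\ell_k$.

By (5.6), the last term of (5.8) has mean square at most

$$\frac{k\kappa^2}\rho\,\mathbf E\Big[\omega_k\sum_{i\le k}\|x_k-x_{i-1}\|^2\Big]. \tag{5.9}$$

A union bound gives $\mathbf E\omega_k=O(k^{-0.3})$. The weight $\omega_k\le1$ depends only on sets drawn after iteration $k/2$. It is therefore independent of every $\hat x_j$, and of $x_j$ for $j\le k/2$. For $j>k/2$, we use

$$\omega_k\|x_j-x_*\|^2\le2\|x_j-\hat x_j\|^2+2\omega_k\|\hat x_j-x_*\|^2 .$$

In both cases $\mathbf E[\omega_k\|x_j-x_*\|^2]=O(\Gamma_kk^{-0.3}/(j+1))$. Thus (5.9) is $O(\Gamma_kk^{0.7}\log k)$, and (5.5) follows. □

**Theorem 9.** *Under A.1–A.3, in any dimension and for all $k$ above a threshold depending only on $\kappa$ and $\rho$, Algorithm 2 satisfies*

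$$\mathbf E\|x_k-\hat x_k\|^2\ \le\ C\,\frac{v^2}{\mu^2}\,\frac{\Lambda_k}{k^2}\ =\ C\,\frac{v^2}{\mu^2\rho}\sqrt{\frac\kappa{k^3\log k}} .$$

*Proof.* Fix a large iteration $K$. We compare earlier iterates with the single target $\hat x_K$, which is fixed under every $\mathbf E_k$. Let $k\in[K/2,K-3]$ be divisible by three, and let $\alpha_k=1/\Lambda_k\le1/\kappa$. The map $x\mapsto x-\alpha_k\nabla F_k(x)$ contracts distances by the factor $1-\alpha_k$. Hence

$$\|x_k-\alpha_k\mathbf E_ky_k-\hat x_K\|\le(1-\alpha_k)\|x_k-\hat x_K\|+\alpha_k\|\nabla F_k(\hat x_K)+\mathbf E_ky_k-\nabla F_k(x_k)\|.$$

Convexity of the square and Lemmas 7 and 8 give

$$\mathbf E\|x_{k+3}-\hat x_K\|^2\le(1-\alpha_k)\,\mathbf E\|x_k-\hat x_K\|^2+\alpha_k\Big(\frac{8(K-k)}{k^2}+C\epsilon_k+O(\Gamma_kk^{-1.6}\log k)\Big),$$

where we used $\alpha_k\kappa/(\rho^2k\log k)=\epsilon_k$.

Throughout this range, $1/\Lambda_K\le\alpha_k\le2/\Lambda_K$. When the recursion is unrolled, the terms in $K-k$ sum to at most $C\Lambda_K/K^2$. The initial term is $O(\Gamma_{K-1})\exp(-cK/\Lambda_K)$, and the last iterate produced equals $x_K$. Therefore

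$$\mathbf E\|x_K-\hat x_K\|^2/\epsilon_K\le C+O\big(K^{-0.1}\log^{3/2}K\big)\,\Gamma_{K-1}. \tag{5.10}$$

For large $K$ it follows that $\Gamma_K\le\max\{\Gamma_{K-1},\,C+\Gamma_{K-1}/2\}$. So $\Gamma_K$ is bounded in terms of $\kappa$ and $\rho$ alone, and the last term of (5.10) tends to zero uniformly over distributions. □

## 6 Final Remarks

Theorems 3 and 9 determine, up to an absolute constant, how closely the sampling mechanism of EGR allows the iterates to follow the empirical minimizer. With one recomputed gradient per new sample, the best lag has order $\sqrt{\kappa t/\log t}$, and linear sample growth attains it. Quadratic and geometric growth force a lag of larger order.

The results concern fixed $\kappa$ and $\rho$ with $t$ large. We have not optimized the thresholds, and Algorithm 2 serves to establish sharpness; we make no claim about its practical performance. The dimension in Theorem 3 grows with $t$. Corollary 4 is a lower bound only, and for free methods a factor $\sqrt\kappa\log t$ separates Theorems 6 and 9. Both lower bound constructions rely on the uniform draw and do not cover methods that choose which samples to revisit.
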